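# Concentration beyond Replace-One Envelopes: Exact Gaussian Tails under Finite $L_p$ Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuk–Nagaev bounds for a function of independent variables usually require the effect of each coordinate to be controlled uniformly over all the others, and their Gaussian term exceeds the true normal tail. We remove both limitations. Every function with a finite $p$-th moment, $p\ge2$, is shown to be a $\sigma$-Lipschitz function of one standard normal variable plus an $L_p$ remainder. The remainder is bounded by the averaged $p$-th moments of the replace-one differences and by the excess of the Efron–Stein variance over $\sigma^2$. Both coefficients in this bound have the optimal order in $p$. The resulting deviation inequalities need no envelope, and their Gaussian term is best possible at every level. This strengthens the main theorem of Lei, Bonnerjee, Han and Wu (2026).

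## 1. Introduction

Stability analysis turns control of one-sample perturbations into deviation bounds. Let $f=f(X_1,\dots,X_n)$ be a function of independent variables, and let $f_i$ be its value when $X_i$ is replaced by an independent copy $X_i'$. To accommodate heavy tails, Lei et al. (2026) work under the *envelope condition*
$$|f-f_i|\le H_i(X_i,X_i'),\qquad i=1,\dots,n. \tag{1}$$
Their main result, Theorem 2.2 of that paper, states that for $p\ge2$,
$$\mathbb P(|f-\mathbb Ef|>z)\le c_1\frac{\sum_i\mathbb EH_i^p}{z^p}+2\exp\Big(-\frac{c_2z^2}{\sum_i\mathbb EH_i^2}\Big), \tag{2}$$
with $c_1=4(4(p+2)/p)^p$ and $c_2=(2(p+2)^2e^p)^{-1}$.

Two things are lost in (2). First, the envelope takes the worst case over the other $n-1$ coordinates, separately for each $i$. It is infinite even for a product of two unbounded variables. Second, the Gaussian term is far from the normal tail. The martingale inequality of Rio (2017) gives the right exponent $e^{-z^2/2\sigma^2}$, but it needs almost sure bounds on conditional moments and does not give the normal tail itself. In this work we address both points by describing the whole law of $f$.

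### 1.1 Main Contributions

- In Section 2 we prove a Gaussian decomposition whose only hypothesis is $f\in L_p$. A special case reads as follows.

  **Theorem 1.1** (Theorem 2.2, informal). *If $\sum_i\operatorname{Var}_if\le\sigma^2$, then there are a standard normal variable $G$ and a $\sigma$-Lipschitz function $T$ such that*
  $$\mathbb E|f-T(G)|^p\le (Cp)^p\sum_i\mathbb E|f-f_i|^p.$$
  *Consequently, for $z\ge0$ and $y>0$,*
  $$\mathbb P(f>\operatorname{med}f+z+y)\le\mathbb P(\sigma G>z)+(Cp/y)^p\sum_i\mathbb E|f-f_i|^p .$$

- We show that the Gaussian term, the order of the remainder and the dependence on $p$ cannot be improved, even under (1).

- In Section 3 we illustrate the theorem with a generalization bound for algorithms that are stable only in the $L_p$ mean.

### 1.2 Related Work

**Fuk–Nagaev inequalities.** The two-regime bound goes back to Fuk and Nagaev (1971) for sums and to Fuk (1973) for martingales. Dedecker and Fan (2015) treat separately Lipschitz functionals. Rio (2017) obtains the optimal exponent for martingales, with explicit constants, and Marchina (2021) obtains it for suprema of empirical processes. Pinelis (2006) bounds martingale tails by a constant multiple of a normal tail when the differences are bounded.

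**General functions of independent variables.** Maurer (2012) proves a Bernstein inequality in terms of $\sup\sum_i\operatorname{Var}_if$ for increments that are bounded above. Kontorovich (2014), Maurer and Pontil (2021) and Li and Liu (2024) allow unbounded increments whose conditional norms are uniformly bounded. Eshima et al. (2026) give one-sided bounds for functions that are bounded above. The moment inequalities of Boucheron et al. (2005) need no uniformity, but at a fixed $p$ they yield only a polynomial tail.

**Gaussian approximation and isoperimetry.** Sakhanenko (1985) couples a sum of independent variables with a normal variable, with an $L_p$ error of the order appearing in Theorem 1.1. A nonlinear function need not be nearly normal. The appropriate target is suggested by Gaussian isoperimetry (Sudakov and Tsirelson, 1974; Borell, 1975): a $\sigma$-Lipschitz function of a standard Gaussian vector has the law of a $\sigma$-Lipschitz function of one normal variable. Theorem 2.2 extends this fact to arbitrary product measures, with Sakhanenko's error. Appendix A credits the ideas borrowed in the proof.

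## 2. Main Results

### 2.1 Preliminaries

Let $X_1,\dots,X_n$ be independent, with laws $\mu_1,\dots,\mu_n$ on arbitrary measurable spaces. The operators $\mathbb E_i$, $\operatorname{Var}_i$ and $\operatorname{Cov}_i$ act on the $i$-th coordinate alone. For a real function $f\in L_p$ and $\sigma\ge0$, put
$$V=\sum_{i=1}^n\operatorname{Var}_if,\qquad D_p=\Big(\sum_{i=1}^n\mathbb E|f-f_i|^p\Big)^{1/p},\qquad \Lambda_p(\sigma)=\sqrt p\,\big\|(\sqrt V-\sigma)_+\big\|_p+pD_p .$$
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. For a standard normal $G$, let
$$\Upsilon(x)=\mathbb E(x-G)_+=x\Phi(x)+\varphi(x).$$
For $x>0$ one has $0<\Upsilon(x)-x\le\varphi(x)/x^2$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Since $\operatorname{Var}_if=\frac12\mathbb E[(f-f_i)^2\mid X_j,\,j\ne i]$, condition (1) implies
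$$V\le\sigma_H^2:=\tfrac12\sum_i\mathbb EH_i^2,\qquad \Lambda_p(\sigma_H)\le p\Big(\sum_i\mathbb EH_i^p\Big)^{1/p}. \tag{3}$$

**Remark 2.1.** The quantity $\Lambda_p(\sigma)$ can be small when (1) fails. Let the $X_i$ be i.i.d., centered and unbounded, with unit variance and a finite moment of order $p>2$. Take $f=n^{-1/2}\sum_iX_iX_{i+1}$, with indices modulo $n$. No finite envelope exists. However, $D_p\le4\|X_1\|_p^2\,n^{1/p-1/2}$, and $V=n^{-1}\sum_i(X_{i-1}+X_{i+1})^2\to2$ in $L_{p/2}$. Hence $\Lambda_p(\sqrt2)\to0$.

### 2.2 Concentration Inequalities

**Theorem 2.2.** *Let $p\ge2$, $f\in L_p$ and $\sigma\ge0$, and let $m$ be a median of $f$. There are a nondecreasing $\sigma$-Lipschitz function $T:\mathbb R\to\mathbb R$ with $T(0)=m$ and, on an extension of the probability space, a standard normal variable $G$ such that*
$$\|f-T(G)\|_p\le C\Big(\sqrt p\,\big\|(\sqrt V-\sigma)_+\big\|_p+pD_p\Big). \tag{4}$$

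**Corollary 2.3.** *Let $\sigma>0$, $y>0$ and $\Lambda=\Lambda_p(\sigma)$. Then*
$$\mathbb P(f>m+\sigma x+y)\le\bar\Phi(x)+(C\Lambda/y)^p,\qquad x\ge0, \tag{5}$$
$$\mathbb P(f>\mathbb Ef+\sigma\Upsilon(x)+y)\le\bar\Phi(x)+(C\Lambda/y)^p,\qquad x\in\mathbb R, \tag{6}$$
$$\mathbb P(|f-\mathbb Ef|>z+y)\le2e^{-z^2/2\sigma^2}+(C\Lambda/y)^p,\qquad z\ge0. \tag{7}$$

Lower-tail versions of (5) and (6) follow on replacing $f$ by $-f$.

**Remark 2.4.** Under (1), combining (3) and (7) gives, for $0<\varepsilon<1$,
$$\mathbb P(|f-\mathbb Ef|>z)\le\Big(\frac{Cp}{\varepsilon}\Big)^p\frac{\sum_i\mathbb EH_i^p}{z^p}+2\exp\Big(-\frac{(1-\varepsilon)^2z^2}{\sum_i\mathbb EH_i^2}\Big).$$
This is (2) with $c_2$ arbitrarily close to $1$. The constant $c_1$ is larger than in (2), which Proposition 2.6(v) shows to be unavoidable. This particular consequence can also be obtained from Rio (2017). To our knowledge, (4)–(6) are new even under (1), and (7) is new without uniform control of the increments.

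**Remark 2.5.** Inequality (6) does not hold for general martingales with bounded quadratic variation. A normalized simple random walk, stopped on reaching $z$, ends there with probability tending to $2\bar\Phi(z)$. For large $z$ this is about twice the Gaussian term of (6).

To state optimality, let $\operatorname{dist}_p(f,\sigma)$ be the infimum of $\|f-T(G)\|_p$ over all $\sigma$-Lipschitz $T$ and all couplings of $f$ with a standard normal $G$.

**Proposition 2.6** (Sharpness). *Let $p>2$. The following hold already among functions satisfying (1).*

*(i) For no value of $x$ can $\bar\Phi(x)$ be replaced by a smaller number in (5) or (6), whatever the constant $C$.*

*(ii) There are $f$ with $V=1$, $D_p$ arbitrarily small and $\operatorname{dist}_p(f,0)\ge c\sqrt p$.*

*(iii) If $p\ge10$, there are $f$ and $\sigma$ with $V\le\sigma^2$ and $\operatorname{dist}_p(f,\sigma)\ge cpD_p>0$.*

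*(iv) There are $f$ and $\sigma$ with $V\le\sigma^2$, $D_p/\sigma$ arbitrarily small and $\operatorname{dist}_p(f,\sigma)\ge D_p/3>0$.*

*(v) If an inequality of the form (2) holds with $c_2$ independent of $p$, then $c_1\ge(c'p)^p$, where $c'>0$ depends only on $c_2$.*

**Table 1.** Comparison with earlier results. Correction terms are omitted, and $\sigma^2$ is each result's own variance proxy.

| Result | Assumption | Gaussian term |
|---|---|---|
| Sakhanenko (1985) | $f$ is a sum | $\bar\Phi(z/\sigma)$ |
| Pinelis (2006) | bounded differences | $5.7\,\bar\Phi(z/\sigma)$ |
| Maurer (2012) | $V\le\sigma^2$, increments bounded above | $e^{-z^2/2\sigma^2}$ |
| Rio (2017) | almost sure bounds on predictable moments | $e^{-z^2/2\sigma^2}$ |
| Lei et al. (2026) | envelope (1) | $e^{-c_2z^2/2\sigma^2}$, $c_2<e^{-p}$ |
| **Corollary 2.3** | $f\in L_p$ | $\bar\Phi(z/\sigma)$ |

## 3. Applications

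### 3.1 Empirical Risk Minimization

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample, let $S^i$ be obtained by replacing $z_i$ with an independent copy $z_i'$, and let $z$ be an independent test point. For an algorithm $A$ and a loss $\ell$, write
$$R(S)=\mathbb E_z\ell(A_S,z),\qquad R_{emp}(S)=\frac1n\sum_j\ell(A_S,z_j),\qquad \varsigma(S)^2=\operatorname{Var}_z\ell(A_S,z).$$
We use a moment form of stability, in the spirit of Celisse and Guedj (2016).

**Assumption 3.1.** For some $p\ge2$ we have $\ell(A_S,z)\in L_p$, and for all $i,j$,
$$\|\ell(A_S,z)-\ell(A_{S^i},z)\|_p\le\beta,\qquad\|\ell(A_S,z_j)-\ell(A_{S^i},z_j)\|_p\le\beta .$$

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, and let $M=\|\ell(A_S,z)-R(S)\|_p$. For all $s>0$ and $\delta,\delta'\in(0,1)$, with probability at least $1-\delta-\delta'$,*
$$R-R_{emp}\le\frac{s}{\sqrt n}\Upsilon\big(\Phi^{-1}(1-\delta)\big)+\frac{C}{\delta'^{1/p}}\Big(\sqrt{\frac pn}\,\|(\varsigma-s)_+\|_p+\frac{pM}{n^{1-1/p}}+p\sqrt n\,\beta\Big).$$

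**Remark 3.3.** For bounded $M$, the bound vanishes when $\beta=o(n^{-1/2})$. Theorem 3.4 of Lei et al. (2026) requires the same decay together with two pointwise Lipschitz conditions, which are not needed here. We do not claim that the stability term is optimal. Better dependence on $\beta$ is known under other hypotheses (Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026).

## 4. Conclusion and Future Works

Up to an $L_p$ error of optimal order, a function of independent variables is a Lipschitz image of a normal variable. This yields two-regime bounds with the exact Gaussian term and without envelopes. Two questions remain: **(i)** finding a good numerical value of $C$, which we have not tracked; and **(ii)** replacing $V$ by the one-sided variance of Boucheron et al. (2005), which is better suited to suprema.

## References

- Barthe, F. and Maurey, B. (2000). Some remarks on isoperimetry of Gaussian type. *Ann. IHP Probab. Statist.* 36.
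- Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.* 25.
- Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
- Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* 33.
- Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- Capitaine, M., Hsu, E. P. and Ledoux, M. (1997). Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces. *Electron. Commun. Probab.* 2.
- Celisse, A. and Guedj, B. (2016). Stability revisited: new generalisation bounds for the leave-one-out. Preprint.
- Dedecker, J. and Fan, X. (2015). Deviation inequalities for separately Lipschitz functionals of iterated random functions. *Stochastic Process. Appl.* 125.
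- Eshima, H., Esposito, A. R. and Paudice, A. (2026). A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization. arXiv:2610.21103.
- Fuk, D. Kh. (1973). Some probabilistic inequalities for martingales. *Siberian Math. J.* 14.
- Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16.
- Kontorovich, A. (2014). Concentration in unbounded metric spaces and algorithmic stability. *ICML*.
- Ledoux, M. (1988). Isopérimétrie et inégalités de Sobolev logarithmiques gaussiennes. *C. R. Acad. Sci. Paris* 306.
- Lei, Q., Bonnerjee, S., Han, Y. and Wu, W. B. (2026). Stability beyond bounded differences: sharp generalization bounds under finite $L_p$ moments. *ICML*; arXiv:2606.06855.
- Li, S. and Liu, Y. (2024). Concentration and moment inequalities for general functions of independent random variables with heavy tails. *JMLR* 25.
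- Marchina, A. (2021). Concentration inequalities for suprema of unbounded empirical processes. *Ann. Henri Lebesgue* 4.
- Maurer, A. (2012). Thermodynamics and concentration. *Bernoulli* 18.
- Maurer, A. and Pontil, M. (2021). Concentration inequalities under sub-Gaussian and sub-exponential conditions. *NeurIPS*.
- Maz'ya, V. (1985). *Sobolev Spaces*. Springer.
- Nguyen-Cung, T. and Nguyen, B. T. (2026). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
- Pinelis, I. (2006). On normal domination of (super)martingales. *Electron. J. Probab.* 11.
- Rio, E. (2017). About the constants in the Fuk–Nagaev inequalities. *Electron. Commun. Probab.* 22.
- Sakhanenko, A. I. (1985). Estimates in an invariance principle. *Trudy Inst. Mat. (Novosibirsk)* 5.
- Sudakov, V. N. and Tsirelson, B. S. (1974). Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI* 41.

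# Appendices

Appendix A places the method in the literature. Appendices B and C prove the results of Sections 2 and 3.

## A. Technical novelty compared to existing literature

The proof of (2) truncates the Doob martingale of $f$ and applies Chernoff's bound. We work instead with smoothed level sets of $f$, and we borrow three ideas.

The first is the functional isoperimetric inequality of Bobkov (1997), with its martingale proofs (Capitaine et al., 1997; Barthe and Maurey, 2000). Lemma B.2 is a dual, discrete-time form of that argument. The second is the Gaussian inequality $\int I(\mathbb P(f>y))\,dy\le\mathbb E|\nabla f|$ (Ledoux, 1988), where $I$ is the Gaussian isoperimetric function. The third is the passage from level sets to $L_p$ norms by dyadic truncation and a Hardy inequality (Maz'ya, 1985).

The main new step is Proposition B.4, a local version of Ledoux's inequality for an arbitrary product measure. It keeps the leading constant $1$, although there is no chain rule and the increments are unbounded. A $\chi^2$ estimate makes the chain-rule error second order, and the sub-Gaussian bound in Lemma B.2 handles large increments without a logarithmic loss.

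## B. Proofs of Theorems in Section 2

### B.1 Technical lemmas

Let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is concave and symmetric about $1/2$. It satisfies $I'=-\Phi^{-1}$, $I''=-1/I$, and the standard estimate
$$cu\sqrt{\log(1/u)}\le I(u)\le Cu\sqrt{\log(1/u)},\qquad0<u\le\tfrac12. \tag{8}$$
Put $\psi(y)=e^{y^2/32}-1$. Given $\epsilon\in(0,1/2)$, put $L=I(\epsilon)/\epsilon$. By concavity, $|I'(a)|\le L$ and $I(a)\le L\min(a,1-a)$ for $a\in[\epsilon,1-\epsilon]$.

**Lemma B.1.** *For $a,h\in[\epsilon,1-\epsilon]$, define*
$$r=\frac{h-a}{I(a)},\qquad\rho=2\int_0^1\frac{(1-\theta)I(a)}{I(a+\theta(h-a))}\,d\theta,\qquad s=\rho r .$$
*Then*
$$I(h)=I(a)+I'(a)(h-a)-\tfrac12I(a)\,rs, \tag{9}$$
$$0<\rho\le\min(2,\,1+L|r|),\qquad|s|\le4L,\qquad\psi(s)\le rs.$$

*Proof.* Identity (9) is Taylor's formula. Concavity gives $I(a+\theta(h-a))\ge(1-\theta)I(a)$, so $\rho\le2$.

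Let $\vartheta=|h-a|/\min(a,1-a)$, so that $\vartheta\le L|r|$. If $\vartheta\ge1$, then $\rho\le1+\vartheta$ already. If $\vartheta<1$, concavity gives $I(a+\theta(h-a))\ge(1-\theta\vartheta)I(a)$, and hence
$$\rho\le2\int_0^1\frac{1-\theta}{1-\theta\vartheta}\,d\theta\le1+\vartheta .$$
The last step holds because the middle expression is convex in $\vartheta$ and equals $1$ and $2$ at $\vartheta=0$ and $\vartheta=1$.

For the remaining claims, assume by symmetry that $h>a$. Write $a=\Phi(-x)$ and $h=\Phi(-x+t)$ with $t>0$. By (9), $s/2=x-(I(h)-I(a))/(h-a)$. The chord slope is at least $I'(h)$, and it is also at least $-I(a)/(1-a)$. Therefore
$$\frac s2\le t=I'(a)-I'(h)\le2L,\qquad\frac s2\le x+\frac{I(a)}{1-a}.$$
Moreover, $r=\int_0^te^{xy-y^2/2}\,dy$.

If $s\le4$, then $\psi(s)\le s^2/16\le rs$. If $s>4$, then $r>2>\sqrt{\pi/2}$, which forces $x>0$. Thus $I(a)/(1-a)\le2\varphi(0)<1$, and $w=s/2-1$ satisfies $1<s/4\le w\le\min(x,t)$. Restricting the integral for $r$ to $[w-1,w]$ gives $r\ge e^{(w^2-1)/2}$. Hence $rs\ge4e^{-1/2}e^{s^2/32}\ge\psi(s)$. ∎

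**Lemma B.2.** *Let $h$ be a measurable function on the product space with values in $[\epsilon,1-\epsilon]$. There are bounded functions $\lambda\in(0,1]$, $\omega_k\ge0$ and $g_k=\alpha_k+\gamma_k$, for $1\le k\le n$, such that*
$$I(\mathbb Eh)=\mathbb E[\lambda I(h)]+\sum_k\mathbb E\operatorname{Cov}_k(g_k,h), \tag{10}$$
*and, at every point,*
$$\lambda^2+\sum_k\mathbb E_k\omega_k\le1,\qquad\max\{\alpha_k^2,\ g_k^2/2,\ \psi(g_k)\}\le\omega_k, \tag{11}$$
$$\sum_k\mathbb E_k|\gamma_k|\le2L,\qquad|g_k|\le4L. \tag{12}$$
*If $h$ depends measurably on a parameter, so do these functions.*

*Proof.* Let $h_k=\mathbb E_{k+1}\cdots\mathbb E_nh$. Let $r_k,\rho_k,s_k$ be the quantities of Lemma B.1 for the pair $(h_{k-1},h_k)$. Set
$$q_k=\mathbb E_k[r_ks_k]\ge0,\qquad\lambda_0=1,\qquad\lambda_k=\frac{\lambda_{k-1}}{1+q_k/2},\qquad\lambda=\lambda_n .$$
Both $q_k$ and $\lambda_k$ depend only on the first $k-1$ coordinates. Define
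$$g_k=\lambda_ks_k,\quad\alpha_k=\lambda_kr_k\min(\rho_k,1),\quad\gamma_k=\lambda_kr_k(\rho_k-1)_+,\quad\omega_k=\lambda_k^2r_ks_k .$$

By (9), $\mathbb E_kI(h_k)=I(h_{k-1})(1-q_k/2)$. Also $\mathbb E_k[g_k(h_k-h_{k-1})]=\lambda_kI(h_{k-1})q_k$. Hence
$$\lambda_{k-1}I(h_{k-1})=\mathbb E_k[\lambda_kI(h_k)]+\mathbb E_k[g_k(h_k-h_{k-1})].$$
As $g_k$ depends only on the first $k$ coordinates, $\mathbb E[g_k(h_k-h_{k-1})]=\mathbb E[g_k(h-\mathbb E_kh)]=\mathbb E\operatorname{Cov}_k(g_k,h)$. Taking expectations and summing over $k$ proves (10).

Next, $\mathbb E_k\omega_k=\lambda_k^2q_k\le\lambda_{k-1}^2-\lambda_k^2$, which telescopes to the first part of (11). The second part follows from $\min(\rho,1)^2\le\rho$, $\rho^2\le2\rho$ and $\psi(\lambda_ks_k)\le\lambda_k^2\psi(s_k)$.

Finally, $|\gamma_k|\le L\lambda_kr_k^2\mathbf 1\{\rho_k>1\}\le L\lambda_kr_ks_k$. Thus $\mathbb E_k|\gamma_k|\le L\lambda_kq_k=2L(\lambda_{k-1}-\lambda_k)$. Together with $|s_k|\le4L$, this gives (12). ∎

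Given $l,\eta>0$, let $\varphi_\eta$ be the $N(0,\eta^2)$ density. For $v,y\in[0,l]$, define the reflected Gaussian kernel and its primitive by
$$K(v,y)=\sum_{j\in\mathbb Z}\big[\varphi_\eta(2jl+v-y)+\varphi_\eta(2jl-v-y)\big],\qquad\phi_v(y)=\int_0^yK(v,w)\,dw .$$

**Lemma B.3.** *The kernel $K$ is symmetric, and $\int_0^lK(v,y)\,dv=1$. With $K^*(v,y)=\sup\{K(v,y'):y'\in[0,l],\ |y'-y|\le\eta\}$, we have*
$$\int_0^l\frac{K(v,y')^2}{K(v,y)}\,dv\le e^{(y-y')^2/\eta^2},\qquad\int_0^lK^*(v,y)\,dv\le2,\qquad I(\phi_v(y))\le2\eta K(v,y).$$

*Proof.* Symmetry follows from the formula. Let $\pi(w)=\operatorname{dist}(w,2l\mathbb Z)$ and let $Z$ be standard normal. Then $K(\cdot,y)$ is the density of $\pi(y+\eta Z)$.

Apply $(\sum a_j)^2/\sum b_j\le\sum a_j^2/b_j$ to the series defining $K$. This bounds the first integral by $\int_{\mathbb R}\varphi_\eta(w-y')^2/\varphi_\eta(w-y)\,dw=e^{(y-y')^2/\eta^2}$. Taking suprema term by term bounds the second integral by $\int_{\mathbb R}\sup_{|a|\le\eta}\varphi_\eta(w-a)\,dw=1+2\varphi(0)<2$.

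By symmetry, $\phi_v(y)=\mathbb P(\pi(v+\eta Z)\le y)$. Since $\pi$ is 1-Lipschitz and fixes $v$, the number $a=\min(\phi_v(y),1-\phi_v(y))$ is at most $2\bar\Phi(|v-y|/\eta)$. Therefore $I(a)\le2I(a/2)\le2\varphi((v-y)/\eta)\le2\eta K(v,y)$. ∎

### B.2 A local inequality

**Proposition B.4.** *Let $p\ge2$, $f\in L_p$, $\sigma\ge0$, $t<t'$ and $0<u\le1/2$. Suppose that $u/2\le\mathbb P(f>y)\le u$ for all $y\in(t,t')$. Put $W=\{t<f<t'\}$ and $\tilde f=(f\vee t)\wedge t'$. Let $b>0$ satisfy $\sum_i\mathbb E|\tilde f-\tilde f_i|^p\le ub^p$. Then*
$$\int_t^{t'}I(\mathbb P(f>y))\,dy\le\sigma\mathbb P(W)+4\mathbb E\big[(\sqrt V-\sigma)_+\mathbf 1_W\big]+Cub\big(\sqrt{\log(1/u)}+\sqrt p\big). \tag{13}$$

*Proof.* **Step 1: reductions and parameters.** Note that $\mathbb P(W)\le u$. Replacing $\sigma$ by $\max(\sigma,4b)$ increases the right side of (13) by at most $4ub$, so we assume $\sigma\ge4b$. If $t'-t\le2b$, the left side is at most $2bI(u)$, and (8) finishes the proof. Otherwise put
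$$l=t'-t-2b,\qquad F=(f-t-b)_+\wedge l,\qquad J=\int_0^lI(\mathbb P(F>y))\,dy .$$
The left side of (13) is at most $J+2bI(u)$, so it suffices to bound $J$.

Set
$$\kappa=b/\sigma\le\tfrac14,\qquad\tau=b\kappa^{1/p},\qquad\eta=\sqrt{b\sigma},$$
so that $\tau\le b\le\eta$. Choose $\epsilon\in(0,u)$ with $I(\epsilon)=\kappa I(u)$, and let $L=I(\epsilon)/\epsilon$. By (8), $c\kappa u\le I(\epsilon)\le C\sqrt\epsilon$. Hence $L\le C\sqrt{\log(1/\epsilon)}\le C\sqrt{\log(1/(\kappa u))}$. Since $\kappa^{1/p}\sqrt{\log(1/\kappa)}\le\sqrt p$, we get
$$L\tau\le Cb\big(\sqrt{\log(1/u)}+\sqrt p\big). \tag{14}$$

**Step 2: notation.** Fix a point $x$ of the product space. An *edge* is a triple $(k,x',x'')$, where $x'$ and $x''$ are values of the $k$-th coordinate. Give the set of edges the measure $\nu=\frac12\sum_k\delta_k\otimes\mu_k\otimes\mu_k$.

For a function $h$, let $h'$ and $h''$ be its values at $x$ with the $k$-th coordinate set to $x'$ and $x''$, and put $\nabla h=h'-h''$. For a family such as $g=(g_k)$, these symbols refer to the member $g_k$. Unprimed functions are evaluated at $x$, and $\mathbb E$ integrates over $x$. In this notation,
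$$\sum_k\operatorname{Cov}_k(g_k,h)=\int\nabla g\,\nabla h\,d\nu,\qquad V=\int(\nabla f)^2d\nu,\qquad\sum_k\mathbb E_k\omega_k=\int(\omega'+\omega'')\,d\nu .$$

Let $\Delta=\max(|\tilde f'-\tilde f|,|\tilde f''-\tilde f|)$. Since $F$ is a 1-Lipschitz function both of $\tilde f$ and of $f$,
$$\mathbb E\int\Delta^pd\nu\le ub^p,\qquad|\nabla F|\le\min(|\nabla f|,2\Delta). \tag{15}$$

Write $\nabla[\phi_v(F)]=\bar K_v\nabla F$, where $\bar K_v=\int_0^1K(v,F''+\theta\nabla F)\,d\theta$. Every point between $F'$ and $F''$ lies within $\Delta$ of $F$. Lemma B.3 and Jensen's inequality therefore give
$$\int_0^l\bar K_v\,dv=1,\qquad\int_0^l\frac{\bar K_v^2}{K(v,F)}\,dv\le e^{\Delta^2/\eta^2},\qquad\bar K_v\le K^*(v,F)\ \text{ if }\Delta\le\eta. \tag{16}$$

**Step 3: integration over levels.** For $v\in[0,l]$, apply Lemma B.2 to $h^v=\epsilon+(1-2\epsilon)\phi_v(F)$, and mark the resulting functions by a superscript $v$.

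The number $\mathbb Eh^v$ lies between $1/2$ and $\mathbb E\phi_v(F)=\int_0^lK(v,y)\mathbb P(F>y)\,dy$. Since $I$ is concave and $K$ integrates to one in each variable,
$$\int_0^lI(\mathbb Eh^v)\,dv\ge\int_0^lI(\mathbb E\phi_v(F))\,dv\ge J .$$
Subadditivity and symmetry of $I$ give $I(h^v)\le I(\phi_v(F))+I(\epsilon)$. Also $J\ge lI(u/2)\ge lI(u)/2$, so $lI(\epsilon)\le2\kappa J$. Integrating (10) over $v$ now yields
$$(1-2\kappa)J\le\mathbb E\int_0^l\Big[\lambda^vI(\phi_v(F))+\int|\nabla g^v|\,\bar K_v\,|\nabla F|\,d\nu\Big]dv. \tag{17}$$
Steps 4–7 divide the right side into four contributions.

**Step 4: edges with $\Delta>\eta$.** By (12), (15) and (16), these edges contribute at most
$$16L\,\mathbb E\int_{\Delta>\eta}\Delta\,d\nu\le16Lub^p\eta^{1-p}=16Lub\kappa^{(p-1)/2}\le16uL\tau .$$
From now on we consider only edges with $\Delta\le\eta$.

**Step 5: points $x\notin W$.** Here $\tilde f\in\{t,t'\}$, so $F\in\{0,l\}$ and $I(\phi_v(F))=0$. Moreover, $F'=F''=F$ whenever $\Delta\le b$. Only edges with $b<\Delta\le\eta$ remain.

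Let $B=8\sqrt{\log(1/u)}$. For $|y|>B$ we have $\psi(y)\ge e^{y^2/64}y^2/64\ge y^2/(64u)$. Hence, for every real $y$,
$$|y|\Delta\le B\Delta+\frac{\Delta^2}b+\frac b4y^2\mathbf 1\{|y|>B\}\le B\Delta+\frac{\Delta^2}b+16ub\,\psi(y).$$
It follows that
$$|\nabla g^v||\nabla F|\le4\Big(B\Delta+\frac{\Delta^2}b\Big)+32ub\big[\psi((g^v)')+\psi((g^v)'')\big].$$
By (15) and the first part of (16), the first term contributes at most $4(B+1)ub$. For the second term, use $\bar K_v\le K^*(v,F)$ and integrate over the edges first. By (11) and Lemma B.3, it contributes at most $64ub$.

**Step 6: points $x\in W$, the part $\gamma$.** On edges with $\Delta\le\tau$, use $|\nabla g^v|\le|\nabla\alpha^v|+|\nabla\gamma^v|$. By (12), $\int|\nabla\gamma^v|\,d\nu\le2L$. The part involving $\gamma^v$ therefore contributes at most
$$\mathbb E\Big[\mathbf 1_W\cdot2\tau\cdot2L\int_0^lK^*(v,F)\,dv\Big]\le8uL\tau .$$

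**Step 7: points $x\in W$, the main part.** Let $\chi=\mathbf 1\{\Delta\le\tau\}$. What remains of the bracket in (17) is
$$P_v=\lambda^vI(\phi_v(F))+\int_{\Delta\le\eta}\big[\chi|\nabla\alpha^v|+(1-\chi)|\nabla g^v|\big]\bar K_v|\nabla F|\,d\nu .$$

Fix $v$ and drop it from the superscripts. For each $k$, the indicator $\chi$ has the product form $\chi_k(x')\chi_k(x'')$. Hence $\int\alpha'\alpha''\chi\,d\nu$ is a sum of squares and is nonnegative. By (11), it follows that $\int(\nabla\alpha)^2\chi\,d\nu\le\int(\omega'+\omega'')\chi\,d\nu$. Also $(\nabla g)^2/4\le\omega'+\omega''$ on every edge. Consequently
$$\lambda^2+\int\Big[\chi(\nabla\alpha)^2+\tfrac14(1-\chi)(\nabla g)^2\Big]d\nu\le1 .$$

Put $w=(2-\chi)|\nabla F|\mathbf 1\{\Delta\le\eta\}$. The Cauchy–Schwarz inequality gives $P_v^2\le I(\phi_v(F))^2+\int\bar K_v^2w^2d\nu$. Apply Cauchy–Schwarz again, now in $v$, and use Lemma B.3 and (16):
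$$\Big(\int_0^lP_v\,dv\Big)^2\le\int_0^l\frac{P_v^2}{K(v,F)}\,dv\le4\eta^2+\int w^2e^{\Delta^2/\eta^2}d\nu .$$
On $\{\Delta\le\tau\}$ the last integrand is at most $e^\kappa(\nabla f)^2\le(1+2\kappa)(\nabla f)^2$. On $\{\tau<\Delta\le\eta\}$ it is at most $16e\Delta^2\le44\tau^{2-p}\Delta^p$.

Let $Y=\tau^{2-p}\int\Delta^pd\nu$ and $\Sigma=\max(\sigma,\sqrt V)$. Since $\eta^2=\kappa\sigma^2$,
$$\int_0^lP_v\,dv\le\sqrt{(1+6\kappa)\Sigma^2+44Y}\le(1+3\kappa)\Sigma+\frac{22Y}\sigma\le\sigma+3b+2(\sqrt V-\sigma)_++\frac{22Y}\sigma .$$
By (15), $\mathbb EY/\sigma\le ub\kappa^{2/p}\le ub$. This step therefore contributes at most
$$\sigma\mathbb P(W)+2\mathbb E[(\sqrt V-\sigma)_+\mathbf 1_W]+25ub.$$

**Step 8: conclusion.** Adding the four contributions gives
$$(1-2\kappa)J\le\sigma\mathbb P(W)+2\mathbb E[(\sqrt V-\sigma)_+\mathbf 1_W]+(4B+93)ub+24uL\tau .$$
Now $(1-2\kappa)^{-1}\le1+4\kappa\le2$ and $4\kappa\sigma\mathbb P(W)\le4ub$. Together with (14), this proves (13). ∎

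### B.3 Proof of Theorem 2.2

**Step 1: the coupling.** Let $Q(x)=\inf\{y:\mathbb P(f\le y)\ge\Phi(x)\}$ for $x\ne0$, and let $Q(0)=m$. Then $Q$ is nondecreasing. After adjoining an independent uniform variable to split atoms, the quantile transform gives a standard normal $G$ with $f=Q(G)$ almost surely.

We construct $T$ on $[0,\infty)$. The same construction for $-f$ and $x\mapsto-Q(-x)$ handles $(-\infty,0]$. For $x\ge0$, set
$$T(x)=\inf_{0\le a\le x}\{Q(a)+\sigma(x-a)\}.$$
Then $T(0)=m$, and $T$ is nondecreasing and $\sigma$-Lipschitz. Moreover,
$$0\le Q(x)-T(x)=\sup_{0\le a\le x}\{Q(x)-Q(a)-\sigma(x-a)\}. \tag{18}$$

**Step 2: dyadic blocks.** For $j\ge1$, define $x_j$ by $\bar\Phi(x_j)=2^{-j}$, so that $x_1=0$. Let $f^{[j]}$ be $f$ truncated to $[Q(x_j),Q(x_{j+1})]$, and let $W_j=\{Q(x_j)<f<Q(x_{j+1})\}$. Put
$$d_j^p=\sum_i\mathbb E|f^{[j]}-f^{[j]}_i|^p,\qquad\xi_j=\|(\sqrt V-\sigma)_+\mathbf 1_{W_j}\|_p,\qquad\xi=\|(\sqrt V-\sigma)_+\|_p .$$
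The events $W_j$ are disjoint, and $\sum_j|f^{[j]}-f^{[j]}_i|\le|f-f_i|$. Hence
$$\sum_jd_j^p\le D_p^p,\qquad\sum_j\xi_j^p\le\xi^p. \tag{19}$$

**Step 3: increments within a block.** Let $x_j\le x<x'\le x_{j+1}$. For $Q(x)<y<Q(x')$, put $\zeta(y)=\sup\{a:Q(a)\le y\}\in[x,x']$. Then $\mathbb P(f>y)=\bar\Phi(\zeta(y))\in[2^{-j-1},2^{-j}]$ and $I(\mathbb P(f>y))=\varphi(\zeta(y))$. Also $\mathbb P(Q(x)<f<Q(x'))\le\int_x^{x'}\varphi$.

Apply Proposition B.4 with $t=Q(x)$, $t'=Q(x')$, $u=2^{-j}$ and $b\downarrow2^{j/p}d_j$. Bound its second term by Hölder's inequality. This gives
$$N(x,x'):=\int_{Q(x)}^{Q(x')}\varphi(\zeta(y))\,dy-\sigma\int_x^{x'}\varphi\ \le\ E_j:=C2^{-j+j/p}\big[\xi_j+(\sqrt j+\sqrt p)d_j\big].$$
The bound is trivial if $Q(x)=Q(x')$.

For $w\in[x,x']$, write
$$\frac1{\varphi(w)}=\frac1{\varphi(x)}+\int_x^{x'}\mathbf 1\{a<w\}\,(1/\varphi)'(a)\,da,$$
and note that $(1/\varphi)'\ge0$ on $[0,\infty)$. For $a\ne\zeta(y)$, the conditions $a<\zeta(y)$ and $Q(a)\le y$ are equivalent. Fubini's theorem therefore gives
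$$Q(x')-Q(x)-\sigma(x'-x)=\frac{N(x,x')}{\varphi(x)}+\int_x^{x'}N(a,x')\,(1/\varphi)'(a)\,da\le\frac{E_j}{\varphi(x_{j+1})}.$$
By (8), $\varphi(x_{j+1})=I(2^{-j-1})\ge c2^{-j}\sqrt j$. Thus
$$Q(x')-Q(x)-\sigma(x'-x)\le C2^{j/p}a_j,\qquad a_j:=\frac{\xi_j}{\sqrt j}+\Big(1+\sqrt{\frac pj}\Big)d_j. \tag{20}$$

**Step 4: summation.** By (18) and (20), $0\le Q-T\le C\sum_{k\le j}2^{k/p}a_k$ on $[x_j,x_{j+1}]$. Hence
$$\big\|(f-T(G))\mathbf 1\{G\ge0\}\big\|_p\le C\Big(\sum_{j\ge1}\Big(\sum_{k\le j}2^{-(j-k)/p}a_k\Big)^p\Big)^{1/p}.$$
The sequence $(2^{-i/p})_{i\ge0}$ has $\ell_p$ norm at most $2$ and $\ell_1$ norm at most $2p$. Split $(a_k)$ at $k=p$ and apply Young's convolution inequality to each part. The right side is then at most
$$C\sum_{k\le p}a_k+Cp\Big(\sum_{k>p}a_k^p\Big)^{1/p}.$$
By (19) and $\sum_{k\le p}k^{-1/2}\le2\sqrt p$,
$$\sum_{k\le p}a_k\le2\sqrt p\,\xi+3pD_p,\qquad\Big(\sum_{k>p}a_k^p\Big)^{1/p}\le\frac{\xi}{\sqrt p}+2D_p .$$
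Adding the corresponding bound on $\{G<0\}$ proves (4). ∎

### B.4 Proof of Corollary 2.3

Let $U=f-T(G)$. By (4) and Markov's inequality, both $\mathbb P(|U|>y)$ and $\mathbb P(|U-\mathbb EU|>y)$ are at most $(C\Lambda/y)^p$.

If $x\ge0$ and $G\le x$, then $T(G)\le m+\sigma x$. This proves (5).

For every real $x$ we have $T(x)-\mathbb ET(G)\le\sigma\mathbb E(x-G)_+=\sigma\Upsilon(x)$. Since $T$ is nondecreasing, (6) follows.

Finally, (7) follows from the Gaussian concentration inequality $\mathbb P(|T(G)-\mathbb ET(G)|>z)\le2e^{-z^2/2\sigma^2}$, which holds for every $\sigma$-Lipschitz $T$. ∎

### B.5 Proof of Proposition 2.6

Let $Z_N$ be the normalized sum of $N$ independent standard normal variables. It has $V=1$, and $D_p\to0$ as $N\to\infty$. If $T$ is $\sigma$-Lipschitz and $G'$ is an independent copy of $G$, then
$$\|T(G)-\mathbb ET(G)\|_r\le\sigma\|G-G'\|_r\le\sigma\sqrt{2r},\qquad r\ge2. \tag{21}$$

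(i) For (5), take $f=Z_N$ and $\sigma=1$. Let $N\to\infty$ and then $y\to0$. For (6), take $f=\min(Z_N,x')$ with $x'>x$. Then $V\le1$, $D_p\to0$, and $f=\mathbb Ef+\Upsilon(x')$ with probability $\bar\Phi(x')$. Choose $y<\Upsilon(x')-\Upsilon(x)$, let $N\to\infty$, and then let $x'\downarrow x$.

(ii) Take $f=Z_N$. For every constant $a$, symmetry gives $\|f-a\|_p\ge\|f\|_p\ge c\sqrt p$.

(iii) Let $f$ be a sum of $n=\lfloor p/10\rfloor\ge p/20$ independent Bernoulli variables with mean $q=e^{-10}$, and let $\sigma^2=nq$. Then $V\le\sigma^2$ and $D_p\le n^{1/p}\le2$. The event $\{f=n\}$ has probability at least $e^{-p}$, so $\|f-\mathbb Ef\|_p\ge n/3$. The bound (21) at $r=p$ is at most $n\sqrt{40q}\le n/20$. Centering at most doubles an $L_p$ norm, so $\operatorname{dist}_p(f,\sigma)\ge n/8\ge pD_p/320$.

(iv) Fix $a>0$. Let $f=Z_N+M\beta_0$, where $\beta_0$ is an independent Bernoulli variable with mean $q=(a/M)^p$, and let $N,M\to\infty$. Then $V$ is a constant $\sigma^2\to1$, and $D_p\to2^{1/p}a$. Moreover, $\|(f-\mathbb Ef)\beta_0\|_p\to a$. For every coupling and every $\sigma$-Lipschitz $T$, (21) and the Cauchy–Schwarz inequality give
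$$\|(T(G)-\mathbb ET(G))\beta_0\|_p\le2\sigma\sqrt p\,q^{1/(2p)}\to0.$$
Hence $\liminf\operatorname{dist}_p(f,\sigma)\ge a/2>2^{1/p}a/3$. Since $a$ is arbitrary, the claim follows.

(v) Choose $q\le1/4$ with $e^{-c_2/(8q)}\le q^2$. Let $f$ be a sum of $n=\lceil p\rceil$ independent Bernoulli variables with mean $q$, let $H_i(x,x')=|x-x'|$, and take $z=n/2$. The left side of (2) is at least $q^n$. Its Gaussian term is at most $2q^{2n}\le q^n/2$. Since $\sum_i\mathbb EH_i^p\le n$, we get $c_1\ge q^n(n/2)^p/(2n)\ge(c'p)^p$. ∎

## C. Proofs of Theorems in Section 3

*Proof of Theorem 3.2.* Let $f=R-R_{emp}$, and let $z^i_j$ be the $j$-th point of $S^i$. Then
$$f_i-f=\frac{\ell(A_S,z_i)-\ell(A_S,z_i')}n+U_i,$$
where
$$U_i=R(S^i)-R(S)-\frac1n\sum_j\big[\ell(A_{S^i},z_j^i)-\ell(A_S,z_j^i)\big].$$
Assumption 3.1 gives $\|U_i\|_p\le2\beta$. For the term $j=i$, this uses the exchangeability of $z_i$ and $z_i'$.

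Given $S$, the variance of $f_i$ is $\operatorname{Var}_if$. Minkowski's inequality therefore gives
$$\sqrt V\le\frac{\varsigma}{\sqrt n}+\Big(\sum_i\mathbb E[U_i^2\mid S]\Big)^{1/2},$$
and the last term has $L_p$ norm at most $2\beta\sqrt n$.

Comparing with $\ell(A_{S^i},z_i)-R(S^i)$ shows that $\|\ell(A_S,z_i)-R(S)\|_p\le M+2\beta$. Also $\|\ell(A_S,z_i')-R(S)\|_p=M$. Hence $D_p\le n^{1/p}(2M/n+4\beta)$, and
$$\Lambda_p(s/\sqrt n)\le\sqrt{p/n}\,\|(\varsigma-s)_+\|_p+2pMn^{1/p-1}+6p\sqrt n\,\beta .$$

Finally, $\mathbb ER(S)=\mathbb E\ell(A_{S^j},z_j)$ for every $j$, so $|\mathbb Ef|\le\beta$. Apply (6) with $\sigma=s/\sqrt n$, $x=\Phi^{-1}(1-\delta)$ and $y=C\Lambda_p(\sigma)\,\delta'^{-1/p}$. ∎
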